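# Moment Transducers for Rational Features: The Exact Order of Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment kernels compare distributions over strings through the moments of the counts of their substrings. Cortes and Mohri showed that the $m$-th moment of the count of a string $x$ is computed by a weighted transducer with $m|x|+1$ states. For an arbitrary feature given by a weighted automaton with $N$ states, the standard construction uses $\binom{m+N-1}{m}$ states.

We determine the order of growth of the optimal number of states for every such feature. For each fixed non-zero feature with real weights, it is $\Theta(m^d)$, where $d$ is an integer. The exponent is obtained from the rank of a pairing between two tangent spaces, and it is computable when the weights are rational. The upper bound is proved by reducing differential operators modulo a prime.

We also show that a feature either has an unambiguous automaton or needs at least $m+1$ states for every $m$. Over two or more letters, the transducers of Cortes and Mohri cannot be improved by a single state. Their linear size does not extend to occurrences with gaps: for a pattern with at least three runs, we give the exact number of states, which is at least cubic in $m$.

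**Keywords:** moment kernels, weighted automata, state complexity, Hadamard powers, Hankel matrices, subsequence counts

## 1. Introduction

A speech recognizer or a translation system often returns a weighted automaton that encodes many competing hypotheses. A feature of a single string, such as the number of occurrences of a phrase, then becomes a random variable. Rational kernels compare two such automata through the expected values of features (Cortes, Haffner, & Mohri, 2004).

Cortes and Mohri (2005) proposed to use higher moments as well. Their algorithm composes the input with a transducer that assigns the weight $|u|_x^m$ to each string $u$, where $|u|_x$ is the number of occurrences of $x$ in $u$. It is efficient because $m|x|+1$ states suffice. Other algorithms for moments of additive features were later given by Li and Eisner (2009), Nuel (2010), and Zmigrod, Vieira, and Cotterell (2021).

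The same method applies to any feature $f$ computed by a weighted automaton, including the gappy counts of Lodhi et al. (2002). It requires an automaton for the pointwise, or *Hadamard*, power $f^m$. If $f$ has $N$ states, the symmetric tensor power gives one with $\binom{m+N-1}{m}$ states. Tensor constructions can be optimal in the worst case (see Duchamp et al., 2001, for the product of two series). However, counts show that they can also be very wasteful. This raises two questions. Can the transducers for counts be made smaller? And which property of a feature determines the size of the transducers for its moments?

This paper answers both. Our main result is that the least number of states for $f^m$ is $\Theta(m^{d})$, with an explicit integer $d=d(f)$, for every non-zero real-weighted $f$. It uses the Zariski closures of the forward and backward vectors of the automaton. Their dimensions give an easy upper bound on the exponent, but that bound can be too large by an arbitrary amount. The true exponent is one less than the rank of the pairing between their tangent spaces.

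Hrushovski et al. (2018) showed that these closures are computable. Bell and Smertnig (2021, 2023) used their linear analogues to characterize and decide unambiguity, which turns out to be the case $d=0$. Ranks of powers of polynomials have also been studied outside automata theory. D'Angelo and Lebl (2012) bounded from below the rank of the multiples of a power of a Hermitian form. Flavi, Jelisiejew, and Michałek (2024) characterized, through a gradient map, the polynomials whose powers have as many independent partial derivatives as the symmetric power bound allows. We know of no earlier result that gives the order of growth for all rational series, or shows that the exponent is an integer.

Section 2 recalls the necessary facts about weighted automata. Section 3 defines the exponent and states the main theorems, which are proved in Section 4. Section 5 computes the exact number of states for counts with and without gaps.

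## 2. Moment transducers

This section expresses the size of a moment transducer as the rank of a matrix.

### 2.1. Weighted automata

Let $\Sigma$ be a finite alphabet. A *weighted automaton* with $N$ states consists of a real row vector $\alpha$, a real column vector $\beta$, and a real $N\times N$ matrix $\mu(a)$ for each $a\in\Sigma$. Extending $\mu$ multiplicatively to strings, the automaton computes

$$f(u)=\alpha\,\mu(u)\,\beta. \tag{1}$$

We call such a function a *rational feature*. The automaton is *unambiguous* if each string labels at most one successful path of non-zero weight.

The *Hankel matrix* of $f$ has entry $f(uv)$ in row $u$ and column $v$. Its rank is the least number of states of a weighted automaton computing $f$ (Carlyle & Paz, 1971; Fliess, 1974). This rank is the same over $\mathbb R$ and over $\mathbb C$.

### 2.2. Size of moment transducers

The $m$-th moment of $f$ in an acyclic weighted automaton $A$ is

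$$c_m^A(f)=\sum_{u\in\Sigma^*} f(u)^m\,[\![A]\!](u). \tag{2}$$

A *moment transducer* of order $m$ for $f$ is a transducer $T$ with a single output string, such that the total weight of $A\circ T$ is $c_m^A(f)$ for every acyclic $A$. Taking for $A$ a single string shows that this holds exactly when the input automaton of $T$ computes $f^m\colon u\mapsto f(u)^m$. The least number of states of a moment transducer is therefore[1]

$$S_f(m)=\operatorname{rank}\big(f(uv)^m\big)_{u,v\in\Sigma^*}. \tag{3}$$

## 3. The moment exponent

The entry $f(uv)$ is the product of the forward vector $\alpha\mu(u)$ and the backward vector $\mu(v)\beta$. We define the exponent from the geometry of these two families of vectors.

### 3.1. Definition

A *cone* is a Zariski-closed subset of $\mathbb C^N$ that is stable under multiplication by scalars. Its irreducible components are again cones. For $z,y\in\mathbb C^N$, let

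$$K(z,y)=\sum_{j=1}^N z_jy_j .$$

For $Z,Y\subseteq\mathbb C^N$, let $\operatorname{rk}_m(Z,Y)$ be the rank of the matrix $(K(z,y)^m)_{z\in Z,\,y\in Y}$.

The *tangent rank* $r(Z,Y)$ of two irreducible cones is the largest rank of the bilinear form $K$ on $T_zZ\times T_yY$, over smooth points $z\in Z$ and $y\in Y$. The maximum is attained on a dense open set. Since $z\in T_zZ\subseteq\operatorname{span}Z$, and likewise for $Y$, the tangent rank is zero exactly when $K$ vanishes on $Z\times Y$.

The *forward cone* and the *backward cone* of the automaton (1) are the Zariski closures

$$\mathcal Z=\overline{\{c\,\alpha\mu(u): c\in\mathbb C,\ u\in\Sigma^*\}},\qquad \mathcal Y=\overline{\{c\,\mu(v)\beta: c\in\mathbb C,\ v\in\Sigma^*\}}. \tag{4}$$

Let $Z_i$ and $Y_j$ be their irreducible components. For $f\neq0$, the *moment exponent* is the non-negative integer

$$d(f)=\max_{i,j}\ r(Z_i,Y_j)-1. \tag{5}$$

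### 3.2. Main results

**Theorem 1.** *Let $f$ be a non-zero rational feature. There are constants $c,C>0$, depending on $f$, such that for all $m\ge1$,*

$$c\,m^{d(f)}\le S_f(m)\le C\,m^{d(f)}. \tag{6}$$

*The integer $d(f)$ is computable from any automaton for $f$ with rational weights.*

In particular, $d(f)$ does not depend on the automaton chosen for $f$.[2] Every non-negative integer occurs: for distinct primes $p_0,\dots,p_d$, the feature $f(a^j)=p_0^j+\dots+p_d^j$ has $S_f(m)=\binom{m+d}{d}$.

**Theorem 2.** *If $f$ is computed by an unambiguous weighted automaton, then $S_f$ is bounded. Every other rational feature satisfies $S_f(m)\ge m+1$ for all $m\ge1$.*

The count of a single letter attains the bound $m+1$.

## 4. Bounds on the number of states

We first treat a pair of irreducible cones. The general case then follows by splitting the Hankel matrix into blocks.

### 4.1. Case of irreducible cones

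Throughout this section, $Z$ and $Y$ are irreducible cones with $r=r(Z,Y)\ge1$. Implied constants may depend on $Z$ and $Y$.

*4.1.1. Lower bound.* We construct many columns that, after rescaling, are concentrated near different rows. The idea is that of peak sections in complex geometry (Tian, 1990).

**Proposition 1.** $\operatorname{rk}_m(Z,Y)=\Omega(m^{r-1})$.

**Proof:** The claim is clear for $r=1$, so let $e=r-1\ge1$. Choose smooth points $\xi\in Z$ and $\eta\in Y$ at which the tangent rank is attained and $K(\xi,\eta)=1$. There are vectors $\xi_1,\dots,\xi_e\in T_\xi Z$ and $\eta_1,\dots,\eta_e\in T_\eta Y$ with

$$K(\xi_i,\eta)=K(\xi,\eta_j)=0,\qquad K(\xi_i,\eta_j)=\delta_{ij}.$$

Choose holomorphic maps $z(s)\in Z$ and $y(t)\in Y$, defined near $0\in\mathbb C^e$, with $z(0)=\xi$, $y(0)=\eta$, and these vectors as their partial derivatives at $0$. Dividing by scalars, we can assume that $K(z(s),\eta)=K(\xi,y(t))=1$. This does not change the derivatives at $0$.

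The function $\phi(s,t)=\log K(z(s),y(t))$ is holomorphic near the origin. It satisfies $\phi(s,0)=0$, and its matrix of mixed derivatives $\partial^2\phi/\partial s_i\partial t_j$ at the origin is the identity. Let

$$\psi(s,t)=\operatorname{Re}\phi(s,t)-|s|^2 .$$

The real Hessian of $\psi$ with respect to $s$ equals $-2I$ when $t=0$. It is therefore at most $-I$ for $|s|,|t|<\delta$, for some $\delta>0$.

The map $(s,t)\mapsto(s,\partial\phi/\partial s)$ is invertible near the origin. Thus, for some $\delta'\in(0,\delta)$ and every $s$ with $|s|<\delta'$, there is a point $t(s)$ with $|t(s)|<\delta$ and $(\partial\phi/\partial s)(s,t(s))=2\bar s$. This equation says that $s$ is a critical point of $\psi(\cdot,t(s))$. Hence

$$\psi(s',t(s))\le\psi(s,t(s))-\tfrac12|s'-s|^2\qquad(|s|,|s'|<\delta'). \tag{7}$$

Fix $h>0$ such that $\sum_{w\in\mathbb Z^{2e}\setminus\{0\}}\exp(-h^2|w|^2/2)<1$. Identify $\mathbb C^e$ with $\mathbb R^{2e}$, and let $\Gamma$ be the set of points of $(h/\sqrt m)\mathbb Z^{2e}$ of norm less than $\delta'$. Then $|\Gamma|=\Omega(m^e)$. The matrix

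$$\Big(K\big(z(s'),y(t(s))\big)^m\exp(-m|s'|^2)\Big)_{s',s\in\Gamma}$$

has entries of modulus $\exp(m\psi(s',t(s)))$. By (7), it is strictly diagonally dominant by columns, and so it is invertible. Thus $\operatorname{rk}_m(Z,Y)\ge|\Gamma|$. □

*4.1.2. Upper bound.* We express the rank in terms of the derivatives of $K^m$, and then bound the number of independent derivatives.

Let $q=\dim Z$ and let $\mathbb F=\mathbb C(Z)$ be the function field of $Z$. By Noether normalization, after a linear change of the coordinates $z$ and the dual change of $y$, the ring $\mathbb C[Z]$ is integral over the polynomial ring $\mathbb C[z_1,\dots,z_q]$. Let $D=[\mathbb F:\mathbb C(z_1,\dots,z_q)]$. The derivations $\partial_i=\partial/\partial z_i$, $1\le i\le q$, extend uniquely to commuting derivations of $\mathbb F$.

Let $B=\mathbb F\otimes_{\mathbb C}\mathbb C[Y]$. This is an integral domain, graded by the degree in $y$, and $K$ is a non-zero element of degree one. Extend $\partial_i$ to $B$ by $\partial_iy_j=0$, and put $K_i=\partial_iK$. We use multi-indices $\nu\in\mathbb N^q$.

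**Lemma 1.** *For $k\ge Dm$, the $\mathbb F$-span of $\{\partial^\nu K^m:|\nu|\le k\}$ has dimension $\operatorname{rk}_m(Z,Y)$.*

**Proof:** Let $\rho=\operatorname{rk}_m(Z,Y)$. Write $K^m=\sum_{l=1}^\rho g_lh_l$, where the $g_l\in\mathbb C[Z]$ and the $h_l\in\mathbb C[Y]$ are two linearly independent families of forms of degree $m$. The dimension in question is the rank over $\mathbb F$ of the matrix $(\partial^\nu g_l)$, which has $\rho$ columns.

Evaluate this matrix at a smooth point $\xi$ where $z_1,\dots,z_q$ are local coordinates. If the resulting rank were less than $\rho$, a non-zero form $g\in\mathbb C[Z]$ of degree $m$ would vanish at $\xi$ to order greater than $k$.

The minimal polynomial of $g$ over $\mathbb C(z_1,\dots,z_q)$ has degree at most $D$. Its coefficients are polynomials, since $g$ is integral. By homogeneity, its constant term is a non-zero form in $z_1,\dots,z_q$ of degree at most $Dm$. But that form is a multiple of $g$ in $\mathbb C[Z]$, so it vanishes at $\xi$ to order greater than $Dm$. This is impossible. □

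To treat all powers together, we differentiate the formal series $e^K$. Define operators on $B$ and subspaces of $B$ by

$$\nabla_i=\partial_i+K_i,\qquad M_k=\operatorname{span}_{\mathbb F}\{\nabla^\nu1:|\nu|\le k\}. \tag{8}$$

We have $\partial_i(be^K)=(\nabla_ib)e^K$, so the $\nabla_i$ commute. For $c\in\mathbb F$,

$$\nabla_i(cb)=c\,\nabla_ib+(\partial_ic)\,b, \tag{9}$$

and hence $\nabla_iM_k\subseteq M_{k+1}$.

The part of highest degree of $\nabla^\nu1$ is $K_1^{\nu_1}\cdots K_q^{\nu_q}$. Let $H(k)$ be the dimension over $\mathbb F$ of the span of these products for $|\nu|\le k$.

**Lemma 2.** $H(k)=O(k^r)$.

**Proof:** It suffices to show that $\mathbb F(K_1,\dots,K_q)$ has transcendence degree $r$ over $\mathbb F$. Let $\partial'_l$ be the derivations associated with a transcendence basis of $\mathbb C(Y)$. By the Jacobian criterion, the transcendence degree is the rank of the matrix with entries $\partial'_lK_i=K(\partial_iz,\partial'_ly)$. At a general point of $Z\times Y$, the vectors $\partial_iz$ and $\partial'_ly$ are bases of the two tangent spaces. The rank is therefore $r$. □

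A linear relation among the highest parts need not extend to the elements $\nabla^\nu1$ themselves. The lower terms could thus increase the exponent. The next lemma, which is the central step, shows that they cost only a constant factor.

The reason is that $\nabla_i^p$ becomes a multiplication operator modulo a suitable prime $p$. This is the *$p$-curvature* of the connection (Katz, 1970). Such reductions have been used to prove results about differential operators in characteristic zero, notably by Belov-Kanel and Kontsevich (2007); see also Bitoun (2019). We need only Jacobson's formula (Jacobson, 1937; van der Put & Singer, 2003, Chapter 13). It states that if $\partial$ is a derivation of a commutative ring of prime characteristic $p$ and $a$ is an element of that ring, then $\partial^p$ is a derivation and, as operators,

$$(\partial+a)^p=\partial^p+a^p+\partial^{p-1}(a). \tag{10}$$

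**Lemma 3.** *There is a prime $p$ such that $\dim_{\mathbb F}M_k\le p^q H(k)$ for all $k$.*

**Proof:** We first construct a basis that can be reduced modulo one prime for all $k$ simultaneously.

*A basis of $B$.* For $(\gamma,\nu)\in\mathbb N^N\times\mathbb N^q$, let $b_{\gamma,\nu}=y^\gamma\nabla^\nu1$. These elements span $B$. Order the indices by $|\gamma|$, then by $|\nu|$, and then lexicographically. This is a well-order compatible with addition.

Call an index *reducible* if its element is an $\mathbb F$-linear combination of elements with smaller indices, and *standard* otherwise. The standard elements form a basis of $B$. The indices with $\gamma=0$ and $|\nu|\le k$ form an initial segment of the order, so the standard elements among them form a basis of $M_k$.

Take a relation showing that an index is reducible, and multiply it by $y_j$ or apply $\nabla_i$. The result shows that the index with the corresponding coordinate increased by one is reducible. By (9), the new coefficients are sums of old coefficients and their derivatives. By Dickson's lemma, only finitely many reducible indices are minimal for the coordinatewise order. Choose one relation for each. Let $G\subset\mathbb F$ be a finite set containing their coefficients and $z_1,\dots,z_N$.

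*A ring of coefficients.* For each $c\in G$, choose $P_c\in\mathbb C[z_1,\dots,z_q,T]$ such that

$$P_c(z_1,\dots,z_q,c)=0,\qquad \Delta_c:=\frac{\partial P_c}{\partial T}(z_1,\dots,z_q,c)\ne0. \tag{11}$$

Let $R\subset\mathbb F$ be the ring generated over $\mathbb Z$ by $G$, the complex coefficients of the $P_c$, and the elements $1/\Delta_c$. Differentiating the first equation in (11) shows that $\partial_ic\in R$. It follows that $R$ is stable under each $\partial_i$.

Every reducible index now has a relation with coefficients in $R$. By induction along the well-order, every $b_{\gamma,\nu}$ is an $R$-linear combination of standard elements. Let $B_R=R[y_1,\dots,y_N]\subset B$. This ring contains $K$ and is stable under the $\partial_i$, so it contains every $b_{\gamma,\nu}$. It is also spanned over $R$ by the $b_{\gamma,0}$. Thus $B_R$ is a free $R$-module with the standard elements as a basis.

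*Reduction.* Choose a maximal ideal $\mathfrak m$ of $R$. Since $R$ is finitely generated over $\mathbb Z$, the field $\kappa=R/\mathfrak m$ is finite. Let $p$ be its characteristic.

On $B_R/pB_R$, the derivation $\partial_i^p$ annihilates the coefficients of the $P_c$, the variables $z_1,\dots,z_q$, and the $y_j$. Apply it to the first equation in (11). Since $\Delta_c$ is invertible, it also annihilates each $c\in G$, and then each $1/\Delta_c$. Hence $\partial_i^p=0$ on $B_R/pB_R$. In particular, $\partial_i^{p-1}(K_i)=\partial_i^pK=0$ in that ring, and (10) gives $\nabla_i^p=K_i^p$.

Write $\nu=p\nu'+\nu''$ with $0\le\nu''_i<p$. We obtain

$$\nabla^\nu1\equiv K_1^{p\nu'_1}\cdots K_q^{p\nu'_q}\;\nabla^{\nu''}1\pmod{pB_R}. \tag{12}$$

Now pass to the $\kappa$-algebra $\bar B=B_R/\mathfrak mB_R$. The images of the standard elements form a basis of $\bar B$. The images of the $\nabla^\nu1$ with $|\nu|\le k$ therefore span a space of dimension at least $\dim_{\mathbb F}M_k$.

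On the other hand, consider the products of at most $k$ of the $K_i$. Their coordinates in the standard basis form a matrix with entries in $R$ and rank $H(k)$. Reduction modulo $\mathfrak m$ cannot increase this rank, so their images span a space of dimension at most $H(k)$. There are $p^q$ choices for $\nu''$ in (12), which proves the lemma. □

It remains to extract a single power from $e^K$. This lowers the exponent by one.

**Proposition 2.** $\operatorname{rk}_m(Z,Y)=O(m^{r-1})$.

**Proof:** For $b\in B$, let $\Phi(b)$ be the component of degree $m$ of $be^K$. The map $\Phi$ is $\mathbb F$-linear, and $\Phi(\nabla^\nu1)=\partial^\nu K^m/m!$. By Lemma 1,

$$\dim\Phi(M_k)=\operatorname{rk}_m(Z,Y)\qquad(k\ge Dm). \tag{13}$$

Let $\theta$ be the derivation of $B$ that multiplies each homogeneous element by its degree, and let $E=\theta+K$. Then $\theta(be^K)=(Eb)e^K$. It follows that $E$ commutes with the $\nabla_i$ and that $\Phi\circ(E-m)=0$. The operator $E-m$ is $\mathbb F$-linear. It is injective, because the highest component of $(E-m)b$ is $K$ times that of $b$, and $B$ is a domain.

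Since $Z$ is a cone, Euler's identity $\sum_{i\le q}z_i\partial_iz_j=z_j$ holds for all $j\le N$. Hence $E1=K=\sum_{i\le q}z_i\nabla_i1\in M_1$. Therefore $E\nabla^\nu1=\nabla^\nu K\in M_{|\nu|+1}$.

Thus $E-m$ maps $M_{k-1}$ injectively into $M_k\cap\ker\Phi$. By (13),

$$\operatorname{rk}_m(Z,Y)\le\dim M_k-\dim M_{k-1}\qquad(k\ge Dm).$$

Summing over $Dm<k\le(D+1)m$ and using Lemmas 2 and 3 gives

$$m\operatorname{rk}_m(Z,Y)\le\dim M_{(D+1)m}=O(m^r).\qquad\square$$

Propositions 1 and 2 do not involve automata, and they apply to the powers of any polynomial kernel.[3]

### 4.2. General case

**Proof of Theorem 1:** Adding scalar multiples of rows or columns to a matrix, as new rows or columns, does not change its rank. Moreover, the vanishing of a minor is a Zariski-closed condition. Thus (3) and (4) give $S_f(m)=\operatorname{rk}_m(\mathcal Z,\mathcal Y)$. Splitting this matrix into blocks, we obtain

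$$\max_{i,j}\operatorname{rk}_m(Z_i,Y_j)\le S_f(m)\le\sum_{i,j}\operatorname{rk}_m(Z_i,Y_j). \tag{14}$$

Blocks of tangent rank zero vanish. Propositions 1 and 2 apply to all the others and give (6).

The Zariski closure of the semigroup generated by finitely many rational matrices is computable (Hrushovski et al., 2018). Adjoin the identity to that closure for the matrices $\mu(a)$. The cones $\mathcal Z$ and $\mathcal Y$ are the closures of its images under $(c,M)\mapsto c\,\alpha M$ and $(c,M)\mapsto c\,M\beta$. They can be computed by elimination and decomposed into irreducible components over the algebraic numbers. Each tangent rank is then the rank of an explicit matrix over a function field, as in Lemma 2. □

*4.2.1. Features with bounded moment transducers.* Theorem 2 requires an exact lower bound for every $m$. The next proposition extends the classical consequence of Hajós's lemma that the $m$-th power of a complex polynomial with at least two terms has at least $m+1$ terms (see Schinzel, 1987).

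**Proposition 3.** *Let $Z$ and $Y$ be irreducible cones with $\operatorname{rk}_1(Z,Y)\ge2$. Then $\operatorname{rk}_m(Z,Y)\ge m+1$ for all $m\ge1$.*

**Proof:** We use the notation of Section 4.1.2 and write $K=\sum_l g_lh_l$ as in Lemma 1. If $K_i/K$ belonged to $\mathbb F$ for all $i$, then every $\partial_i$ would annihilate $g_2/g_1$. That ratio would be constant, which is false. Fix $\partial=\partial_i$ such that $\partial K/K\notin\mathbb F$.

Take a normal projective model of $Y$ and extend its scalars to $\mathbb F$. The resulting variety is normal, its function field is the fraction field of $B$, and its global regular functions are the elements of $\mathbb F$. Hence $\partial K/K$ has a pole along some prime divisor. Let $v$ be the valuation of that divisor and $\tau$ a uniformizer. The derivation $\partial$ acts only on the scalars, so it preserves the local ring of the divisor.

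Write $K=\tau^aw$ with $w$ a unit. Then

$$\frac{\partial K}{K}=a\frac{\partial\tau}{\tau}+\frac{\partial w}{w}.$$

Since this has a pole, $a\ne0$ and $\partial\tau$ is a unit. It follows that $v(\partial g)=v(g)-1$ for every non-zero $g$ with $v(g)\neq0$. Thus $v(\partial^jK^m)=am-j$ for $0\le j\le m$. These $m+1$ elements have distinct valuations, so they are linearly independent over $\mathbb F$. Lemma 1 completes the proof. □

The construction below is a two-sided version of the linear hull construction of Bell and Smertnig (2021).

**Proof of Theorem 2:** If an automaton for $f$ is unambiguous, raising all its weights to the power $m$ gives an automaton for $f^m$. For the second statement, by (14) and Proposition 3, it suffices to construct an unambiguous automaton when $\operatorname{rk}_1(Z_i,Y_j)\le1$ for all $i,j$.

A linear image of an irreducible set is irreducible. For each letter $a$, we can therefore fix indices $i\cdot a$ and $a\cdot j$ with

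$$Z_i\,\mu(a)\subseteq Z_{i\cdot a},\qquad \mu(a)\,Y_j\subseteq Y_{a\cdot j}.$$

Fix also $i_0$ and $j_0$ with $\alpha\in Z_{i_0}$ and $\beta\in Y_{j_0}$. Let $V_{ij}$ be the quotient of $\operatorname{span}Z_i$ by its subspace orthogonal to $Y_j$. This space has dimension at most one, and $\mu(a)$ induces a linear map $V_{i,\,a\cdot j}\to V_{i\cdot a,\,j}$.

The span of each component is generated by the real forward or backward vectors that the component contains. We can thus choose a real generator in each non-zero $V_{ij}$, and the induced maps become real numbers. Take the pairs $(i,j)$ with $V_{ij}\ne0$ as states, and these numbers as the weights of the transitions labeled $a$. The state $(i_0,j)$ has as initial weight the coordinate of $\alpha$. The state $(i,j_0)$ has as final weight the product of its generator with $\beta$.

Given a string $u$, the first indices along a successful path are determined from left to right, and the second indices from right to left. There is thus only one candidate path. If one of its spaces is zero, then $f(u)=0$. Otherwise its weight is $f(u)$. □

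## 5. Application to counts of sequences

For two basic features of string kernels, $S_f(m)$ can be found exactly. Throughout this section, $x=x_1\cdots x_n$ is a non-empty string.

### 5.1. Counts of factors

**Proposition 4.** *Let $|\Sigma|\ge2$ and $f(u)=|u|_x$. Then $S_f(m)=m|x|+1$ for all $m\ge1$.*

**Proof:** For $0\le j<n$, let $g_j(v)=|x_1\cdots x_jv|_x$. If $x_1\cdots x_j$ is the longest proper prefix of $x$ that is a suffix of $u$, then row $u$ of (3) is $(|u|_x+g_j)^m$.

Let $b\ne x_1$ be a letter. As $h$ varies, the strings $u=x^hb^nx_1\cdots x_j$ give the rows $(t+g_j)^m$ for infinitely many values of $t$. The row space is therefore spanned by the constant $1$ and the functions $g_j^k$, with $0\le j<n$ and $1\le k\le m$. We show that these $mn+1$ functions are independent.

Suppose that $c_0+\sum_{j,k}c_{jk}g_j^k=0$ is a non-trivial relation, and let $l\ge1$ be the largest exponent that appears in it. Let $b'\ne x_n$ be a letter. Appending $(b')^nx^h$ to $v$ increases every $g_j(v)$ by the same number $t$, which takes infinitely many values. Thus

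$$c_0+\sum_{j,k}c_{jk}\,(g_j(v)+t)^k=0$$

identically in $t$. The coefficient of $t^{l-1}$ shows that $\sum_jc_{jl}g_j(v)$ is independent of $v$. It is zero when $v$ is empty, and hence for all $v$.

Let $j$ be the largest index with $c_{jl}\ne0$, and take $v=x_{j+1}\cdots x_n$. Then $g_j(v)=1$ and $g_i(v)=0$ for $i<j$, a contradiction. □

The number of states obtained by Cortes and Mohri (2005) is thus optimal for periodic and aperiodic strings alike, even when negative weights are allowed.

### 5.2. Counts of gappy sequences

Let $\binom ux$ be the number of occurrences of $x$ in $u$ as a not necessarily contiguous subsequence. This is the feature of Lodhi et al. (2002) with no penalty for gaps. A *run* of $x$ is a maximal block of equal letters.

We write $(P,w)$ for the coefficient of a string $w$ in a non-commutative polynomial $P$. We use the following theorem of Duchamp and Thibon (1989). In characteristic zero, a non-empty string $w$ satisfies $(P,w)\ne0$ for some Lie polynomial $P$ if and only if $w$ is neither a palindrome of even length nor a power $a^j$ of a letter with $j\ge2$.

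**Lemma 4.** *Let the first run of $x$ have length $k$. The functions $u\mapsto\binom u{x_1\cdots x_i}$, for $i=1$ and $k<i\le n$, are algebraically independent.*

**Proof:** We work in the free algebra $\mathbb C\langle\Sigma\rangle$ truncated above degree $n$. Let $\mathfrak L$ be its space of Lie polynomials, and let $L$ be the algebra automorphism with $L(a)=\log(1+a)$ for each letter $a$. For $u=u_1\cdots u_h$,

$$L(e^{u_1}\cdots e^{u_h})=(1+u_1)\cdots(1+u_h)=\sum_w\binom uw w .$$

The Zariski closure of the monoid generated by the $e^a$ is a subgroup of $\exp\mathfrak L$, and its Lie algebra contains all the letters. It is therefore equal to $\exp\mathfrak L$. Taking the differential at the identity, it suffices to prove that the linear forms $P\mapsto(LP,x_1\cdots x_i)$, for the stated $i$, are independent on $\mathfrak L$.

Write $x=c_1^{k_1}c_2^{k_2}\cdots$ as a product of runs. The adjoint of $L$ acts on a string by replacing each run $c^j$ with $\pi_j(c)$, where the coefficient of $c^l$ in $\pi_j(c)$ is the coefficient of $T^j$ in $(\log(1+T))^l$. The polynomial $\pi_j$ is monic of degree $j$, has no constant term, and has a non-zero linear term. After a triangular change of basis within each run, our linear forms are thus given by

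$$Q_{1,1}=c_1,\qquad Q_{t,j}=\pi_{k_1}(c_1)\cdots\pi_{k_{t-1}}(c_{t-1})\,c_t^{\,j}\quad(t\ge2,\ 1\le j\le k_t).$$

The unique shortest string in $Q_{t,j}$ is $w_{t,j}=c_1\cdots c_{t-1}c_t^{\,j}$. No two of these strings have the same letter counts. For equal $t$, their lengths differ. For $t<t'$, the string $w_{t',j'}$ contains more copies of $c_{t+1}$ than $w_{t,j}$ does.

Moreover, none of them is an exception in the theorem of Duchamp and Thibon. If $j=1$, no two adjacent letters are equal. If $j\ge2$, the first two letters differ and the last two are equal.

In a non-trivial combination of the $Q_{t,j}$, choose a term for which $w_{t,j}$ is shortest. There is a Lie polynomial $P$ with $(P,w_{t,j})\neq0$. Passing to a homogeneous component, we can assume that all strings of $P$ have the letter counts of $w_{t,j}$. Every other term of the combination then vanishes on $P$, and the chosen term does not. □

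**Proposition 5.** *Let $f(u)=\binom ux$, where $x$ has length $n$ and at least three runs. Let $k$ and $\ell$ be the lengths of its first and last runs. Then, with $S_f(0)=1$,*

$$\sum_{m\ge0}S_f(m)\,T^m=\frac{\big(1+(k-1)T\big)\big(1+(\ell-1)T\big)}{(1-T)^{\,n-k-\ell+3}}. \tag{15}$$

*In particular, $d(f)=n-k-\ell+2\ge3$.*

**Proof:** Let $z_i=\binom u{x_1\cdots x_i}$, $y_i=\binom v{x_{i+1}\cdots x_n}$, $s=|u|_{x_1}$, and $t=|v|_{x_n}$. Since $k<n-\ell$, we have $f(uv)=\sum_{i=0}^n z_iy_i=F_1+F_2+F_3$, where

$$F_1=\sum_{i\le k}\binom si y_i,\qquad F_2=\sum_{k<i<n-\ell}z_iy_i,\qquad F_3=\sum_{i\ge n-\ell}z_i\binom t{n-i}.$$

By Lemma 4 and its mirror image, we may treat the row variables $s,z_{k+1},\dots,z_n$ and the column variables $t,y_0,\dots,y_{n-\ell-1}$ as indeterminates. Then $S_f(m)$ is the rank of the coefficient matrix of $(F_1+F_2+F_3)^m$.

Consider the terms $F_1^aF_2^bF_3^c$ with $a+b+c=m$. A row monomial of such a term determines $b$ and $c$, and a column monomial determines $a$ and $b$. The terms therefore occupy disjoint rows and columns, and their ranks add. The three factors have disjoint variables, so their ranks multiply.

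The coefficients of $F_1^a$, as a polynomial in the $y_i$, span the polynomials in $s$ of degree at most $ka$. Its rank is thus $ka+1$. Similarly, $F_3^c$ has rank $\ell c+1$. The rank of $F_2^b$ is the number of monomials of degree $b$ in $n-k-\ell-1$ variables. Multiplying the three generating functions gives (15). □

When $k=\ell=1$, formula (15) gives $S_f(m)=\binom{m+n}{n}$, so the symmetric power of the usual automaton with $n+1$ states is already minimal. For example, the fourth moment of the count of $ababa$ needs exactly 21 states without gaps and 126 states with gaps.

The pattern $x=a^kba^k$ shows why the tangent rank is needed in Theorem 1. By Lemma 4, the forward and backward cones both have dimension $k+3$. Counting forms of degree $m$ on either cone gives only $S_f(m)=O(m^{k+2})$, whereas the true exponent is $3$ for every $k$. The degeneracy is of the same kind as in the forms with vanishing Hessian of Gordan and Noether (1876).

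## 6. Conclusion

The optimal number of states of a moment transducer grows as an integer power of the order, for every non-zero feature computed by a real-weighted automaton. It is bounded exactly for unambiguous features, and linear exactly when the largest tangent rank is two. The transducers of Cortes and Mohri have the slowest possible unbounded growth, and over two or more letters they are minimal.

Our proof gives no useful estimate of the constants in (6). It is natural to ask whether $S_f(m)\ge\binom{m+d(f)}{d(f)}$ always holds. Theorem 2 proves this for $d(f)=1$. We also leave open the complexity of computing $d(f)$.

## Notes

1. As usual, we assume that the sums over $\epsilon$-paths converge. Transitions with empty input can then be removed from the input automaton without adding states.
2. Although its proof reduces modulo a prime, Theorem 1 fails for weights in positive characteristic. Over the field of rational functions in $T$ modulo 2, the feature $f(a^j)=1+T^j$ has $S_f(m)=2$ when $m$ is a power of two, and $S_f(m)=m+1$ when $m+1$ is a power of two.
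3. For example, let $P$ be a non-zero complex polynomial and write $P(w+w')=K(z(w),y(w'))$ with polynomial maps $z$ and $y$. The tangent pairing of the cones they generate is the Hessian of $P$, bordered by $P$ and its gradient. Taking a Schur complement shows that the partial derivatives of all orders of $P^m$ span a space of dimension $\Theta(m^e)$, where $e$ is the generic rank of the Hessian of $\log P$.
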